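# Hidden-State Size Determines the Best Robustness Margin of Recurrent Classifiers on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Recurrent classifiers can be misled by small disturbances injected in real time. We ask how much of this weakness can be removed by better architectures or training, and how much is forced by the size of the hidden state. For any two classes of Gaussian input sequences, we determine the largest $\ell_2$ margin attainable with $S$ bits of state. Above the noise level, our bounds match up to a polylogarithmic factor in $S$ and a factor in the margin that depends only on the conditioning of the covariances. The answer is the distance between the means plus the part of the covariance difference that a linear system of order about $S$ can capture. With a larger budget, a real-time attacker defeats every accurate network, however nonlinear. With a smaller one, a linear recurrence followed by a quadratic accumulator resists even an attacker who sees the whole sequence. For stationary inputs, the margin is given by $H_2$ model reduction. On a frequency discrimination task with about $N$ interleaved bands, three states suffice for vanishing error, while the full margin requires nearly $N$ bits.

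*Index Terms*—Adversarial examples, Recurrent neural network, Robustness margin, Model reduction, Memory lower bounds.

## I. Introduction

An attack on a recurrent neural network (RNN) is most practical when it can be applied while the signal is still arriving. Early methods unfolded the network over a complete input [2], and later ones work online [3], [4]. Deka, Stipanović and Tomlin [1] treat the attacker as a feedback controller. They seek guarantees on the existence of adversarial perturbations and on robustness margins, and they ask how conservative a real-time attack is compared with an optimal one. Their theorems give conditions on the network under which the perturbed and nominal states diverge. Sensitivity bounds for state-space models [5] also concern a given set of weights. Such results leave open whether another network of the same size would have been robust.

Several general explanations of vulnerability are known. Concentration of measure bounds the margin of a classifier in terms of its error probability [6], [7], and this bound can be realized online [8], [9]. Optimal transport bounds the margin of all classifiers at once [10]. Neither bound involves memory. Robust interpolation of noisy data requires many parameters [11], and there are specially constructed tasks on which robustness requires large or computationally expensive models [12], [13], [14]. In statistics with limited memory or communication [15], tight bounds are known for particular problems, such as detecting correlations from independent samples [16], [17], [18]. We know of no earlier characterization of the margin, or of the error exponent, that a given memory permits for an arbitrary pair of Gaussian processes.

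This paper gives such a characterization. Consider Gaussian classes of sequences of length $T$ with $m$ channels, whose covariances have eigenvalues in $[a,b]$. Let $\delta$ and $\Delta$ be the differences of their means and covariances, and put $\kappa=b/a$ and $J=\lceil\log_2T\rceil$. Let $\Gamma_n$ be the largest inner product of $\Delta$ with a quadratic form of unit Frobenius norm that a linear system with $n$ states can evaluate. Put $\Lambda_n=\|\delta\|+\Gamma_n/\sqrt b$. Our contributions are the following.

- Every accurate network with $S$ bits of state is defeated by a real-time disturbance of norm $8\kappa(\sqrt b+\Lambda_{SJ^2})$. Nothing is assumed about its architecture, weights or smoothness.
- Once $\Lambda_n$ exceeds a constant multiple of $\sqrt b$, a linear recurrence with one accumulator, using $O(n\log(mT))$ bits in all, resists every disturbance of norm $\Lambda_n/1000$. Up to these factors, the defender therefore gains nothing from nonlinear recurrence, or from restricting the attacker to real time.
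- For stationary inputs, the optimal network can be taken time-invariant. For frequency discrimination we obtain an explicit square-root law relating margin to memory, and we prove a version of it for real-valued states of unlimited precision.

Section II introduces a motivating example, and Section III defines the model and the attack. Section IV proves the main results. Section V applies them.

## II. A time series classification task

Consider a stochastic version of the frequency discrimination task in [1]. The input is a centered stationary Gaussian sequence whose spectral density is

$$s_0(\omega)=1-\alpha\cos N\omega\quad\text{or}\quad s_1(\omega)=1+\alpha\cos N\omega,\qquad 0<\alpha\le\tfrac12 . \tag{1}$$

The two classes place their excess power in interleaved bands. Equivalently, the correlation at lag $N$ is $-\alpha/2$ in one class and $\alpha/2$ in the other.

Accuracy takes almost no memory. A network can store one sample, multiply it by the sample that arrives $N$ steps later, and accumulate these products. However, an attacker then needs to alter only one sample in every $N$. Storing $n$ samples at a time forces the attacker to spend $n$ times as much energy. One might hope to do much better with gating or a nonlinear code for the past. We will show that no such design exists.

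## III. Perturbing the inputs in real time

Let $T\ge2$. A network reads $x=(x_1,\dots,x_T)\in\mathbb R^{mT}$ according to

$$h_t=f_t(h_{t-1},x_t),\qquad h_0\text{ fixed},\qquad \text{label}=g(h_T)\in\{0,1\}. \tag{2}$$

For an integer $S\geq1$, it is an *$S$-bit network* if each $h_t$ takes at most $2^S$ values. The maps $f_t$ are arbitrary Borel functions. This covers vanilla, gated, stacked and state-space networks: $n$ state variables stored with $\beta$ bits each give $S=n\beta$.

*Assumption 1:* Class $i\in\{0,1\}$ has law $P_i=\mathcal N(\mu_i,\Sigma_i)$, where $aI\preceq\Sigma_i\preceq bI$ and $a>0$.

We write $\delta=\mu_1-\mu_0$ and $\Delta=\Sigma_1-\Sigma_0$, so that $\|\Delta\|\le b$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product. Sets of times used as subscripts select subvectors and submatrices. The standard Gaussian measure in any dimension is $\gamma$, and $c,C$ are positive absolute constants.

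A *disturbance* is a Borel map $d:\mathbb R^{mT}\to\mathbb R^{mT}$. It is *real-time* if $d_t$ depends only on $x_1,\dots,x_t$. A network *withstands* the budget $\varepsilon$ if, for each class $i$ and each disturbance with $\sup\|d\|\le\varepsilon$, it gives $X+d(X)$ the label $i$ with probability at least $3/4$ when $X\sim P_i$.

Let $M(S)$ be the supremum of the budgets withstood by $S$-bit networks, or zero if there are none. Define $M_{\rm rt}(S)$ in the same way using only real-time disturbances. Then $M(S)\le M_{\rm rt}(S)$.

A symmetric matrix $\Phi\in\mathbb R^{mT\times mT}$ has *order at most $n$* if $\operatorname{rank}\Phi_{>t,\le t}\le n$ for all $t$. This is the usual condition for realization by a time-varying linear system with $n$ states [19]. Define

$$\Gamma_n=\max\{\langle\Delta,\Phi\rangle:\ \Phi\text{ has order at most }n,\ \|\Phi\|_F\le1\},\qquad \Lambda_n=\|\delta\|+\frac{\Gamma_n}{\sqrt b}. \tag{3}$$

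Our attack uses a known transport map. Given $\nu\ll\gamma$ and $\xi\sim\gamma$, construct $\eta\sim\nu$ one coordinate at a time. The coordinate $\eta_j$ is the nondecreasing function of $\xi_j$ that has the conditional law prescribed by $\nu$ given $\eta_1,\dots,\eta_{j-1}$. Talagrand's one-dimensional inequality and the chain rule for relative entropy [20] give

$$\mathbb E\|\eta-\xi\|^2\le2\,\mathrm{KL}(\nu\|\gamma),\qquad\text{and hence}\qquad \|\text{mean of }\nu\|^2\le2\,\mathrm{KL}(\nu\|\gamma). \tag{4}$$

The use of this map as an online algorithm is due to [9].

*Proposition 1:* If $P_0(\mathcal A)>0$, there is a real-time disturbance such that, for $X\sim P_0$, we have $X+d(X)\in\mathcal A$ almost surely and

$$\mathbb E\|d\|^2\le 2b\ln\frac1{P_0(\mathcal A)}.$$

**Proof** Write $\Sigma_0=\Theta\Theta^\top$ with $\Theta$ lower triangular, and set $\xi=\Theta^{-1}(X-\mu_0)$. Let $\nu$ be $\gamma$ conditioned on $\{\xi:\mu_0+\Theta\xi\in\mathcal A\}$, and take $d=\Theta(\eta-\xi)$. All three maps are triangular, so $d$ is real-time. Now apply (4), with $\|\Theta\|^2\le b$ and $\mathrm{KL}(\nu\|\gamma)=-\ln P_0(\mathcal A)$. □

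When $P_0$ is scalar white noise and $\mathcal A$ is the set of inputs labeled 1, this disturbance is a state feedback, as in [1]. Set $p_T=g$ and $p_{t-1}(h)=\int p_t(f_t(h,y))\,\gamma(dy)$. Then $d_t$ is obtained from $x_t$ and the attacked state $h_{t-1}$ by solving

$$\int_{-\infty}^{x_t+d_t}p_t(f_t(h_{t-1},y))\,\gamma(dy)=p_{t-1}(h_{t-1})\,\gamma((-\infty,x_t]). \tag{5}$$

Proposition 1 is useful only with a lower bound on $P_0(\mathcal A)$. The main task is to derive the right bound from the size of the state alone.

## IV. Existence of adversarial disturbances of optimal size

Fix an $S$-bit network, let $\mathcal A$ be the set of inputs that it labels 1, and suppose that $P_1(\mathcal A)\ge1/2$. We may assume that the complement of $\mathcal A$ has positive measure. We will deform $P_1$ into $P_0$ and show that a smoothed distance to $\mathcal A$ changes slowly along the way.

### A. A Lyapunov-like function on inputs

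Put $\sigma^2=a/2$ and define

$$V(u)=-\ln\gamma\{w:u+\sigma w\in\mathcal A\}.$$

This function is smooth and positive. Let $Q_u$ be $\gamma$ conditioned on the event in braces, so that $\mathrm{KL}(Q_u\|\gamma)=V(u)$. Set

$$\mathcal E_t(u)=\mathbb E_{Q_u}\big\|\mathbb E_{Q_u}[w_t\mid w_{<t}]\big\|^2 .$$

The chain rule and the second inequality in (4) give

$$\sum_t\mathcal E_t(u)\le2V(u). \tag{6}$$

Differentiating the Gaussian density gives

$$\nabla V=-\sigma^{-1}\mathbb E_{Q_u}w,\qquad \nabla^2V=\sigma^{-2}\big(I-\operatorname{Cov}_{Q_u}w\big).$$

By (4), $\|\nabla V\|^2\le4V/a$, so $\sqrt V$ is $a^{-1/2}$-Lipschitz. Also by (4), $(\mathbb E_{Q_u}\|w\|^2)^{1/2}\le\sqrt{mT}+\sqrt{2V(u)}$. Thus $V$ and its first two derivatives have polynomial growth, which justifies the integrations by parts below.

For $\theta\in[0,1]$, let $\mu_\theta=\mu_0+\theta\delta$ and $\Sigma_\theta=\Sigma_0+\theta\Delta$. Take independent vectors $U'\sim\mathcal N(\mu_\theta,\Sigma_\theta-aI)$ and $z\sim\gamma$, and put

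$$U=U'+\sigma z,\qquad F(\theta)=\mathbb E V(U).$$

Since $2\sigma^2=a$, we have $\mathbb Ee^{-V(U)}=P_\theta(\mathcal A)$ for $\theta=0,1$. It follows that

$$\ln\frac1{P_0(\mathcal A)}\le F(0),\qquad \sqrt{F(1)}\le4\sqrt\kappa. \tag{7}$$

The first inequality is Jensen's. For the second, take $\theta=1$. The Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt{V(U)}\le\kappa$. Since $\mathbb Ee^{-V(U)}\ge1/2$, the event $V(U)\le\ln4$ has probability at least $1/3$. Chebyshev's inequality then gives $\mathbb E\sqrt{V(U)}\le\sqrt{\ln4}+\sqrt{3\kappa}$. Hence $\sqrt{F(1)}\le\sqrt{\ln4}+\sqrt{3\kappa}+\sqrt\kappa\le4\sqrt\kappa$.

Now fix $\theta$. Given $(U',z)$, draw $w$ from $Q_U$, and let

$$K=\mathbb E[wz^\top].$$

Integration by parts in $z$ shows that $\mathbb E\nabla^2V(U)=\sigma^{-1}\mathbb E[\nabla V(U)z^\top]=-\sigma^{-2}K$. In particular, $K$ is symmetric. The Gaussian interpolation formula becomes

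$$F'(\theta)=\langle\delta,\mathbb E\nabla V(U)\rangle+\tfrac12\langle\Delta,\mathbb E\nabla^2V(U)\rangle=\langle\delta,\mathbb E\nabla V(U)\rangle-\frac{\langle\Delta,K\rangle}{a}. \tag{8}$$

The coordinates of $z$ are orthonormal random variables. Bessel's inequality and (4) therefore give

$$\|K\|_F^2\le\mathbb E\big\|\mathbb E_{Q_U}w\big\|^2\le2F(\theta). \tag{9}$$

### B. Bounding the interaction between past and future

So far the network could have been any classifier. Memory enters through the next proposition, which says that the blocks of $K$ linking the past to the future behave like matrices of rank $S$. Interpolation combined with second-derivative bounds is familiar in complexity theory [21], [22]. Here we need a nuclear-norm bound that remains effective when $\mathcal A$ is exponentially unlikely.

*Proposition 2:* Let $L\subseteq[1,\tau]$ and $R\subseteq(\tau,T]$ be sets of times. Then

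$$\|K_{R,L}\|_*^2\le2S\ln2\,\sum_{t\in R}\mathbb E\,\mathcal E_t(U).$$

**Proof** Let $h$ be the state after the network has read the first $\tau$ samples of $U+\sigma w$. Let $\mathcal A_h$ be the set of continuations that lead from $h$ to label 1. Given $(U',z,w_{\le\tau})$, the vector $w_{>\tau}$ is a standard Gaussian conditioned on

$$U_{>\tau}+\sigma w_{>\tau}\in\mathcal A_h .$$

Consequently $v=\mathbb E[w_R\mid U',z,w_{\le\tau}]$ is a function of $(h,U_{>\tau})$ alone. Writing $\hat z=\mathbb E[z_L\mid h,U_{>\tau}]$, we obtain

$$K_{R,L}=\mathbb E[vz_L^\top]=\mathbb E[v\hat z^\top],\qquad \|K_{R,L}\|_*^2\le\mathbb E\|v\|^2\;\mathbb E\|\hat z\|^2 .$$

Every $t\in R$ exceeds $\tau$, so Jensen's inequality gives $\mathbb E\|v\|^2\le\sum_{t\in R}\mathbb E\,\mathcal E_t(U)$.

The vector $z_L$ is independent of $U_{>\tau}$. Let $\pi(\cdot\mid U_{>\tau})$ be the conditional distribution of $h$. By Bayes' rule, the law of $z_L$ given $(h,U_{>\tau})$ has density at most $1/\pi(h\mid U_{>\tau})$ with respect to $\gamma$. By (4),

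$$\mathbb E\|\hat z\|^2\le2\,\mathbb E\ln\frac1{\pi(h\mid U_{>\tau})}\le2S\ln2,$$

because $h$ takes at most $2^S$ values. □

### C. Constructing the disturbance

We use the dyadic partition familiar from hierarchical matrices [23]. For each scale $\ell\in\{1,2,4,\dots,2^{J-1}\}$ and each integer $j\ge0$, form the sets of times

$$L=(2j\ell,(2j+1)\ell],\qquad R=((2j+1)\ell,(2j+2)\ell]\cap[1,T],$$

and keep the pairs with $R\neq\emptyset$. The rectangles $R\times L$ partition $\{(t,t'):t>t'\}$. There are at most $T/\ell$ pairs at scale $\ell$, and each time belongs to at most $J$ of the sets $R$.

Define a symmetric matrix $\Delta^{[k]}$ as follows. Keep the $m\times m$ diagonal blocks of $\Delta$, and replace each $\Delta_{R,L}$ by the $k$ leading terms of its singular value decomposition. Put $D_k=\|\Delta^{[k]}\|_F$, so that $\langle\Delta,\Delta^{[k]}\rangle=D_k^2$.

A rectangle meets $(\tau,T]\times[1,\tau]$ only if $L\cup R$ contains both $\tau$ and $\tau+1$. This happens for at most one pair at each scale. Hence $\Delta^{[k]}$ has order at most $kJ$, and

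$$D_k\le\Gamma_{kJ}. \tag{10}$$

Take $k=SJ$. The discarded part of $\Delta_{R,L}$ has spectral norm at most $\|\Delta^{[k]}_{R,L}\|_F/\sqrt k$. Proposition 2 and (6) give $\sum_{(R,L)}\|K_{R,L}\|_*^2\le4(\ln2)SJF$. Also, $\sum_{(R,L)}\|\Delta^{[k]}_{R,L}\|_F^2\le D_k^2/2$. Using (9), the symmetry of $K$ and the Cauchy–Schwarz inequality, we find

$$\begin{aligned}|\langle\Delta,K\rangle|&\le D_k\|K\|_F+\frac2{\sqrt k}\sum_{(R,L)}\|\Delta^{[k]}_{R,L}\|_F\,\|K_{R,L}\|_*\\&\le D_k\sqrt{2F}\,\big(1+2\sqrt{\ln2}\big)\le6D_k\sqrt F .\end{aligned}$$

Moreover, $\|\mathbb E\nabla V(U)\|\le2\sqrt{F/a}$. Equation (8) now yields

$$\Big|\frac{d}{d\theta}\sqrt{F}\Big|\le\frac{\|\delta\|}{\sqrt a}+\frac{3D_{SJ}}a .$$

Integrating over $[0,1]$, and applying (7), (10) and Proposition 1, proves the existence theorem.

*Theorem 1:* Under Assumption 1, let an $S$-bit network output label 1 on a set $\mathcal A$ with $P_1(\mathcal A)\ge1/2$. Then

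$$\sqrt{\ln\frac1{P_0(\mathcal A)}}\le4\sqrt\kappa+\frac{\|\delta\|}{\sqrt a}+\frac{3D_{SJ}}a,\qquad\text{where } D_{SJ}\le\Gamma_{SJ^2}.$$

There is a real-time disturbance that makes the network give label 1 to almost every input from class 0, with

$$\big(\mathbb E\|d\|^2\big)^{1/2}\le\sqrt{2\kappa}\,\Big(4\sqrt b+\|\delta\|+\frac{3D_{SJ}}{\sqrt a}\Big).$$

To respect a hard budget $\varepsilon$, switch the disturbance off just before it would exceed that budget. If $\varepsilon^2\ge2\mathbb E\|d\|^2$, Markov's inequality shows that the attack runs to completion with probability at least $1/2$. Therefore

$$M_{\rm rt}(S)\le2\sqrt\kappa\,\Big(4\sqrt b+\|\delta\|+\frac{3D_{SJ}}{\sqrt a}\Big). \tag{11}$$

### D. Optimally robust networks

The natural defense is to threshold the quadratic form that attains (3). This form may have a few large eigenvalues, which an attacker could exploit. Truncating the eigenvalues could destroy its low order, so we use a rational function instead.

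*Proposition 3:* Put $\Gamma=\Gamma_n$. There is a symmetric matrix $\Psi$ of order at most $2n$ such that

$$\|\Psi\|\le b/2,\qquad\|\Psi\|_F\le\Gamma,\qquad\langle\Delta,\Psi\rangle\ge\Gamma^2/4. \tag{12}$$

**Proof** Rescale a maximizer in (3) so that $\|\Phi\|_F\le\Gamma$ and $\langle\Delta,\Phi\rangle=\Gamma^2$. Let $\Psi=\rho(\Phi)$, where $\rho(\lambda)=b^2\lambda/(b^2+\lambda^2)$. For real $\lambda$,

$$|\rho(\lambda)|\le\min\{b/2,|\lambda|\},\qquad|\lambda-\rho(\lambda)|\le\lambda^2/(2b). \tag{13}$$

This gives both norm bounds. It also gives $|\langle\Delta,\Phi-\Psi\rangle|\le b\|\Phi-\Psi\|_*\le\Gamma^2/2$, which implies the third inequality.

Finally, $\Psi=b^2\operatorname{Re}(H^{-1})$ with $H=\Phi-\mathrm ibI$. Partition $H$ into two blocks at any time $t$. The block $H_{22}$ is invertible, and $(H^{-1})_{21}=-H_{22}^{-1}\Phi_{21}(H^{-1})_{11}$ has rank at most $n$. Its real part has rank at most $2n$. □

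*Proposition 4:* Let $1\le n\le mT$ and $b\le\Gamma\le b\sqrt{mT}$. Suppose that $\Psi$ has order at most $2n$ and satisfies (12), and that $\|\delta\|\le\Gamma/(200\sqrt b)$. Then there is a network with at most $2n+1$ states, each of $O(\log(mT))$ bits, with the following property. Under either class, with probability at least $1-Ce^{-c\Gamma^2/b^2}$, it correctly labels every point within distance $\Gamma/(200\sqrt b)$ of the input.

**Proof** *Margin.* Let $y$ be the perturbed input minus $\mu_0$. Under class $i$ we have $y=Z+e$, where $Z\sim\mathcal N(0,\Sigma_i)$ and $\|e\|\le\Gamma/(100\sqrt b)$. Outside an event of probability $Ce^{-c\Gamma^2/b^2}$,

$$|Z^\top\Psi Z-\langle\Psi,\Sigma_i\rangle|\le\Gamma^2/50,\qquad\|\Psi Z\|\le2\sqrt b\,\Gamma,\qquad\|Z\|\le2\sqrt{bmT}.$$

The last two bounds follow from Gaussian concentration for Lipschitz functions. The first follows from the Hanson–Wright inequality [24]: for $\xi\sim\gamma$,

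$$\mathbb P(|\xi^\top W\xi-\operatorname{tr}W|>u)\le2\exp\big(-c\min\{u^2/\|W\|_F^2,\ u/\|W\|\}\big).$$

We apply it to $W=\Sigma_i^{1/2}\Psi\Sigma_i^{1/2}$, for which $\|W\|_F\le b\Gamma$ and $\|W\|\le b^2/2$. When the three bounds hold,

$$|y^\top\Psi y-\langle\Psi,\Sigma_i\rangle|\le\frac{\Gamma^2}{50}+2\|\Psi Z\|\|e\|+\frac b2\|e\|^2<\frac{\Gamma^2}{16}.$$

The two values $\langle\Psi,\Sigma_i\rangle$ differ by at least $\Gamma^2/4$. Thresholding at their midpoint is therefore correct, even after a further numerical error of $\Gamma^2/16$.

*Realization.* Let the rows of $O_t$ be an orthonormal basis of the row space of $\Psi_{>t,\le t}$. Deleting the last $m$ entries of any such row leaves a vector in the row space of $O_{t-1}$. Hence $O_t=[\mathsf A_tO_{t-1},\ \mathsf B_t]$, with $\mathsf A_t\mathsf A_t^\top+\mathsf B_t\mathsf B_t^\top=I$. Similarly, $\Psi_{t,<t}=\mathsf C_tO_{t-1}$ with $\|\mathsf C_t\|\le b/2$. Started from zero, the recurrence

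$$\zeta_t=\mathsf A_t\zeta_{t-1}+\mathsf B_ty_t,\qquad q_t=q_{t-1}+y_t^\top(2\mathsf C_t\zeta_{t-1}+\Psi_{t,t}y_t) \tag{14}$$

has $\zeta_t=O_ty_{\le t}$ and $q_t=y_{\le t}^\top\Psi_{\le t,\le t}\,y_{\le t}$.

*Precision.* On the event above, $\|\zeta_t\|\le\|y\|\le3\sqrt{bmT}$ and $|q_t|\le5b^2mT$. Saturate the states at twice these levels. Round $\zeta_t$ to multiples of $\eta\sqrt b$ and $q_t$ to multiples of $\eta b^2$. Since $\|\mathsf A_t\|\le1$, the error in $\zeta_t$ is at most $T\eta\sqrt{2nb}$, and the error in $q_t$ is at most $C(mT)^3\eta b^2$. For $\eta=c(mT)^{-3}$, saturation does not occur and the final error is below $\Gamma^2/16$. Each state then takes polynomially many values in $mT$. □

*Theorem 2:* Under Assumption 1, let $n\geq1$ and $\Lambda_n\ge C\sqrt b$. There is a network with at most $2n+1$ states, each of $O(\log(mT))$ bits, that correctly labels every point within distance $\Lambda_n/1000$ of the input, with probability at least $1-Ce^{-c\Lambda_n^2/b}$ under either class. It is a rounded version of (14) or of a single linear accumulator.

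**Proof** We may assume $n\le mT$. Note that $\Gamma_n\le\|\Delta\|_F\le b\sqrt{mT}$. If $\|\delta\|\le\Gamma_n/(200\sqrt b)$, apply Propositions 3 and 4.

Otherwise $\|\delta\|\ge\Lambda_n/201\ge\sqrt b$. Accumulate $\langle\delta,x-\mu_0\rangle/\|\delta\|$ and threshold it at $\|\delta\|/2$. Outside an event of probability $Ce^{-c\|\delta\|^2/b}$, the noise contributes at most $\|\delta\|/8$, and all partial sums have magnitude at most $4\sqrt{mT}\|\delta\|$. The disturbance contributes at most $\|\delta\|/4$. Rounding to multiples of $\|\delta\|/(10T)$ therefore preserves the label. □

Combining (10), (11) and Theorem 2 gives the main result.

*Theorem 3:* Under Assumption 1, every $S$ satisfies

$$M(S)\le M_{\rm rt}(S)\le8\kappa\big(\sqrt b+\Lambda_{SJ^2}\big).$$

If $n\geq1$, $S\ge Cn\log(mT)$ and $\Lambda_n\ge C\sqrt b$, then

$$M(S)\ge\Lambda_n/1000 .$$

*Corollary 1:* Suppose that some $S$-bit network withstands real-time disturbances with budget $\varepsilon\ge C\kappa\sqrt b$. Then a network of the form in Theorem 2, with at most $2SJ^2+1$ states, withstands all disturbances with budget $c\varepsilon/\kappa$.

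Indeed, the first part of Theorem 3 forces $\Lambda_{SJ^2}\ge\varepsilon/(16\kappa)$.

Theorems 1 and 2 also determine the best error exponent of an $S$-bit test, with the same kind of losses. For example, take $T=2$ and test independence of two standard Gaussian vectors against a coordinatewise correlation $\alpha\le1/2$. Theorem 1 bounds the exponent by $C(1+\alpha^2S)$, in agreement with the order known from [16], [17].

*Remarks on Assumption 1:* Neither stationarity nor any decay of correlations is required. The lower bound $a$ holds whenever the input contains independent sensor noise of variance $a$. Noiseless sinusoids, as used in the experiments of [1], are not covered, and the gap between our bounds grows with $\kappa$.

## V. Applications

### A. Stationary inputs and model reduction

Let $m=1$, and let the classes be centered and stationary, with spectral densities taking values in $[a,b]$. Let $(r_j)_{j\in\mathbb Z}$ be the difference of their autocovariances.

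Let $\mathcal L_n$ consist of the even real sequences $\phi$ with arbitrary $\phi_0$ and with $\phi_j=\mathsf C\mathsf A^{j-1}\mathsf B$ for $j\ge1$, where $(\mathsf A,\mathsf B,\mathsf C)$ is a stable real system of order at most $n$. Define

$$G_n=\sup\{\langle r,\phi\rangle:\phi\in\mathcal L_n,\ \|\phi\|\le1\}.$$

Equivalently, $G_n^2=\|r\|^2-\inf_{\phi\in\mathcal L_n}\|r-\phi\|^2$. This is the energy retained by optimal $H_2$ model reduction of $r$.

*Theorem 4:* For every $S$ and $T\ge2$,

$$M_{\rm rt}(S)\le30\kappa\big(\sqrt b+\sqrt{T/b}\;G_{2SJ^2}\big).$$

Conversely, suppose that $1\le n\le T$, $TG_n^2\ge Cb^2$ and $\sum_j\min\{|j|/T,1\}^2r_j^2\le G_n^2/25$. Then a network (14) with constant coefficients and at most $2n+1$ states, each of $O(\log T)$ bits, withstands the budget $c\sqrt{T/b}\,G_n$. Its failure probability at that budget is at most $Ce^{-cTG_n^2/b^2}$.

**Proof** The proof is in the Appendix.

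If the two spectra differ, then $G_1>0$: either $r_0\ne0$, or $\sum_{j\ge1}r_jp^{j-1}\ne0$ for some $p\in(-1,1)$. Thus three states achieve vanishing error on every such task as $T\to\infty$. Additional memory improves the margin, at the rate at which $G_n$ grows.

### B. Frequency discrimination

Return to (1), with $T\ge2N$. Here $a=1/2$ and $b=3/2$, and $\Delta$ has the entry $\alpha$ at lags $\pm N$ and zeros elsewhere.

A block $\Delta_{R,L}$ has norm at most $\alpha$, and it vanishes unless its scale satisfies $\ell>N/2$. Summing over dyadic scales,

$$D_k^2\le2k\alpha^2\sum_{\ell>N/2}\frac T\ell\le\frac{8k\alpha^2T}N .$$

For $1\le n\le N$, take the pairs $(t,t+N)$ with $t=jN+i$, $1\le i\le n$ and $0\le j\le\lfloor T/N\rfloor-2$. There are at least $nT/(3N)$ of them, and at most $n$ straddle any time. Their symmetric indicator matrix therefore has order at most $n$, which gives $\Gamma_n\ge\alpha\sqrt{2nT/(3N)}$.

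Suppose that $C\log T\le S\le N$ and $\alpha^2T\ge CN$. Theorem 2 and (11) then bound the best root-mean-square margin per sample:

$$c\,\alpha\sqrt{\frac{S}{N\log T}}\ \le\ \frac{M(S)}{\sqrt T}\ \le\ \frac{M_{\rm rt}(S)}{\sqrt T}\ \le\ C\alpha\sqrt{\frac{S\log T}{N}}. \tag{15}$$

Taking $n=N$ shows that the task itself allows a margin of order $\alpha$ per sample. Any network with $S=o(N/\log T)$ attains only a vanishing fraction of it, however it is trained.

The energy budget matters here. Under a bound on the amplitude of each sample, the one-sample network of Section II already tolerates amplitude $c\alpha$, because the attacker cannot concentrate its effort on the stored samples.

### C. Real-valued hidden states

The square-root dependence in (15) persists without finite precision. The next theorem allows any continuous network and any dependence between windows of the input. In exchange, the attacker is allowed to see one window at a time.

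*Theorem 5:* In (2), let $h_t\in\mathbb R^n$ and let every $f_t$ be continuous. Divide time into $k$ consecutive windows. Suppose that on each window the two classes have the same nondegenerate Gaussian law, with covariance at most $bI$. Then one disturbance, computed window by window, makes $h_T$ constant and satisfies $\mathbb E\|d\|^2\le bnk$ under both classes.

**Proof** We use Gromov's Gaussian waist theorem [25], [26, Theorem 1.1]. For $n\le p$, every continuous map $\mathbb R^p\to\mathbb R^n$ has a fiber whose $u$-neighborhood has Gaussian measure at least that of the centered ball of radius $u$ in $\mathbb R^n$, for all $u>0$. In particular, the expected squared distance from a standard Gaussian vector to this fiber is at most $n$.

Suppose inductively that the state at the start of a window is a fixed point of $\mathbb R^n$. The state at its end is a continuous function of the whitened input $\xi\in\mathbb R^p$ on that window. If $p\ge n$, move $\xi$ to the lexicographically first nearest point of the fiber above. If $p<n$, move $\xi$ to zero. In both cases the next state is fixed, and the expected energy is at most $bn$. This expectation depends only on the law of that window, so the costs add. □

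For (1), each window of at most $N$ samples is standard white noise under both classes. Hence no continuous network with $n$ states withstands the budget $2\sqrt{nT/N}$. The unrounded network (14) is continuous and supplies the matching lower bound. For $\alpha=1/2$, $3\le n\le N$ and $T\ge CN$, the best margin per sample among continuous networks with $n$ states is therefore $\Theta(\sqrt{n/N})$, with no logarithmic loss.

## VI. Conclusion

For Gaussian sequence classes with well-conditioned covariances, the best robustness margin of a recurrent classifier is determined by its memory through a linear approximation problem. Beyond that margin, a real-time adversarial disturbance exists for every accurate network. Up to the stated factors, a linear recurrence with one quadratic accumulator attains the margin against attackers who see the whole input.

The attack is explicit, but we do not claim that it is efficient: the feedback (5) uses a table with up to $T2^S$ entries. It remains open whether the same size of disturbance can be achieved in polynomial time, and what replaces $\Gamma_n$ for non-Gaussian classes.

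## Appendix

**Proof of Theorem 4:** *Upper bound.* By (11), it suffices to show that $D_k\le5\sqrt T\,G_n$ for $n=2kJ$. We may assume $r\neq0$. Put $\lambda=G_n/\sqrt n$ and $r^+=(r_j)_{j\ge1}$.

We apply matching pursuit [27] with the unit vectors $\chi_p=\sqrt{1-|p|^2}\,(p^{j-1})_{j\ge1}$, for complex $|p|<1$, as in [28]. Start with the subspace $E=\{0\}$. Let $\Pi_E$ denote orthogonal projection onto it, and let $e=r^+-\Pi_Er^+$. Whenever $|\langle e,\chi_p\rangle|>\lambda$ for some $p$, adjoin the real and imaginary parts of $\chi_p$ to $E$. Each such step increases $\|\Pi_Er^+\|^2$ by more than $\lambda^2$.

Let $\phi$ be the even sequence with $\phi_0=r_0$ and $(\phi_j)_{j\ge1}=\Pi_Er^+$. During the first $n/2$ steps we have $\phi\in\mathcal L_n$ and $\langle r,\phi\rangle=\|\phi\|^2$, so $\|\phi\|\le G_n$. Completing $n/2$ steps would give $\|\phi\|^2>n\lambda^2=G_n^2$. The procedure therefore stops earlier, with

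$$\|\phi\|\le G_n,\qquad\Big|\sum_{j\ge1}e_jp^j\Big|\le\frac\lambda{\sqrt{1-|p|^2}}\quad\text{for all }|p|<1 .$$

Consider a pair $(R,L)$ at scale $\ell$, and put $\varrho=1-1/(4\ell)$. Factor

$$e_{t-t'}=\varrho^{-t}\,\big(e_{t-t'}\varrho^{t-t'}\big)\,\varrho^{t'},\qquad t\in R,\ t'\in L .$$

The middle factor is a submatrix of a Toeplitz operator whose symbol is bounded by $2\lambda\sqrt\ell$. The norms of the two diagonal factors have product at most $\varrho^{-2\ell}\le2$. So the residual block has spectral norm at most $4\lambda\sqrt\ell$.

The Euclidean norm of the $k$ largest singular values is a matrix norm. Hence $D_k$ is a norm as a function of $\Delta$, and it is dominated by the Frobenius norm. Splitting $\Delta$ into the Toeplitz matrices of $\phi$ and $r-\phi$ gives

$$D_k\le\sqrt T\,\|\phi\|+\Big(2\sum_\ell\frac T\ell\,k\cdot16\lambda^2\ell\Big)^{1/2}\le\sqrt T\,G_n+\lambda\sqrt{32kJT}=5\sqrt T\,G_n .$$

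*Lower bound.* Choose $\phi\in\mathcal L_n$ with $\langle r,\phi\rangle=\|\phi\|^2=G^2$ and $G\ge0.9\,G_n$. Let $\psi$ be the even sequence whose Fourier transform is $\hat\psi=\rho(\hat\phi)$. Parseval's identity and (13) give

$$\|\hat\psi\|_\infty\le b/2,\qquad\|\psi\|\le G,\qquad\langle r,\psi\rangle\ge G^2/2 .$$

Let $\Psi$ be the $T\times T$ Toeplitz matrix of $\psi$. Then

$$\langle\Delta,\Psi\rangle=T\sum_j\big(1-\min\{|j|/T,1\}\big)r_j\psi_j\ge T\Big(\frac{G^2}2-\frac{GG_n}5\Big)\ge\frac{TG^2}4 .$$

Thus (12) holds with $\Gamma=\sqrt T\,G$, and $b\le\Gamma\le b\sqrt T$.

As a function of $p=e^{\mathrm i\omega}$, the transform $\hat\psi$ is rational of degree at most $4n$. It is invariant under $p\mapsto1/p$ and has no pole on the unit circle, so at most $2n$ of its poles lie inside the circle. The sum of their principal parts is $\sum_{j\ge1}\psi_jp^{-j}$. Therefore $\psi_j=\mathsf C\mathsf A^{j-1}\mathsf B$ for a stable minimal real system of order at most $2n$.

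Choose coordinates in which the controllability Gramian is the identity. Then $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top=I$ and $\|\mathsf C\|\le\|\psi\|\le b/2$. With these constant matrices, (14) computes the quadratic form of $\Psi$ and satisfies $\|\zeta_t\|\le\|y\|$. The margin and precision estimates of Proposition 4 apply unchanged. □
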